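\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[sc]{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}

\title{Sharp Limits on the Label-Noise Robustness\\of $p$-Conductance Learning for $1<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\vspace*{-.5in}
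\begin{abstract}
We determine how much random label noise can harm $p$-conductance learning, in the worst case over connected weighted graphs and sample sizes, for every $1<p<\infty$. There are two classes. Labeled nodes are sampled uniformly in pairs, one from each class, and the labels of each pair are exchanged with probability $\eta<1/2$. For $p=2$, an error of $\epsilon$ with clean labels implies an error of $O(\eta+\sqrt{\epsilon})$ with noisy labels, and this order is optimal. For every other $p\in(1,\infty)$ and arbitrarily small $\epsilon,\eta>0$, we construct an instance whose clean error is at most $\epsilon$ and whose noisy error is at least $1-\epsilon$. Both lower bounds hold for all heat diffusion times at once. The second follows from a simulation theorem: for these exponents the method can imitate any learning rule on finitely many groups of nodes, provided that the rule is antisymmetric in the two classes and always uses both. The graphs we construct are large and depend on the sample size.

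{\footnotesize \textbf{\texttt{Keywords:}} semi-supervised learning, label noise, graph $p$-Laplacian, Poisson learning, heat kernel}

{\footnotesize \textbf{\texttt{MSC2020:}} 68Q32, 05C50, 31C20, 60E15}
\end{abstract}

\section{Introduction}

Graph-based semi-supervised learning extends a few known labels to all nodes of a weighted graph $G=(V,E,w)$. When labels are few, each one has considerable influence, and it matters what happens if some are wrong. Laplace learning~\cite{zhu} treats the labels as boundary values. Poisson learning~\cite{poisson} treats them as sources, which works better at low label rates and has a continuum limit on random geometric graphs~\cite{bungert}. With corrupted labels in mind, Robertson, Holtz, Wan, Mishne and Cloninger~\cite{source} introduced $p$-conductance learning. Their method represents the two labeled classes by probability measures $\mu,\nu$, optionally smooths them with the heat kernel $e^{-tL}$ of the graph Laplacian $L$, and predicts with the sign of the mean-centered minimizer of
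\begin{equation}\label{eq:cp}\tag{$\mathcal{C}_p$}
\min\Big\{\Big(\sum_{\{i,j\}\in E}w_{ij}|\phi_i-\phi_j|^p\Big)^{1/p}:\ \phi^T(\mu-\nu)=1\Big\}.
\end{equation}
For $p=2$, they prove \cite[Theorem~2.7]{source} that every mean-zero perturbation $b$ of the labels satisfies
\begin{equation}\label{eq:old}
\big\|L^+(\mu-\nu)-L^+e^{-tL}(\mu-\nu+b)\big\|_2\le t\|\mu-\nu\|_2+\lambda^{-1}e^{-t\lambda}\|b\|_2,
\end{equation}
where $\lambda$ is the smallest positive eigenvalue of $L$. One would like to improve \eqref{eq:old} in three ways: to control the classification error, to remove the dependence on the graph, and to allow other values of $p$.

Work on supervised learning suggests that all three might be possible. Long and Servedio~\cite{long} showed that random label noise defeats convex potential losses, but van Rooyen, Menon and Williamson~\cite{unhinged} showed that the linear loss is immune to it at the population level. Their reasoning applies to \eqref{eq:cp} for every $p$. Symmetric noise multiplies the expectation of $\mu-\nu$ by a positive constant, and such a rescaling changes no prediction. This argument does not cover a fixed, small sample on a large graph. Nor does Peres's noise stability theorem for weighted majorities~\cite{peres}, which takes the clean labels to be uniformly random. We know of no earlier graph-independent bound on the noisy error of these methods in terms of their clean error.

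We show that the first two improvements are possible for $p=2$, and that they cannot be achieved together for any other $p\in(1,\infty)$.

\subsection{Contributions}

We sample $m$ labeled nodes from each of two classes, and exchange the labels of each sampled pair with probability $\eta$ (Definition~\ref{def:err}). Let $\mathcal{E}_p(\epsilon,\eta)$ be the supremum of the resulting error over all connected graphs, classes, sample sizes and diffusion times for which the error without noise is at most $\epsilon$. We prove that, for all $\epsilon,\eta\in(0,1/2)$,
\begin{equation}\label{eq:main}
\frac{\eta+\sqrt\epsilon}{18}\le\mathcal{E}_2(\epsilon,\eta)\le68\eta+7\sqrt\epsilon,
\qquad
\mathcal{E}_p(\epsilon,\eta)=1\quad\text{for }p\in(1,\infty)\setminus\{2\}.
\end{equation}
The results are arranged as follows.
\begin{itemize}
\item In Section~\ref{subsec:two}, we give the two bounds for $p=2$ (Theorems~\ref{thm:upper} and~\ref{thm:sharp}). The lower bound holds on one graph for every $t$, so tuning the diffusion does not improve the worst-case order.
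\item In Section~\ref{subsec:other}, we state the simulation theorem (Theorem~\ref{thm:simulation}). It implies that for $p\ne2$ a single exchanged pair can reverse almost all predictions at every $t$ (Corollary~\ref{cor:failure}). At $t=0$ this happens even on an unweighted graph where Poisson learning tolerates the noise (Corollary~\ref{cor:unweighted}).
\item In Section~\ref{sec:constructions}, we describe the three parts of the construction. They are a network that computes the rule (Lemma~\ref{lem:interpolation}), a one-way valve that connects randomly labeled nodes to it (Lemma~\ref{lem:valve}), and a modification that makes diffusion ineffective (Proposition~\ref{prop:heat}).
\end{itemize}

\section{Theoretical analysis of label noise}\label{sec:theory}

In this section we fix the noise model and state the main results. The proofs are collected in Appendix~\ref{app:theory}.

Throughout, $1<p<\infty$ and $G$ is a connected graph on $n$ nodes with positive edge weights. We write $J$ for the all-ones matrix and $e_v$ for the indicator of a node $v$. Set $\Phi(s)=\sgn(s)|s|^{p-1}$, $\kappa=1/(p-1)$, and
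\[
(\Delta_p\psi)_i=\sum_jw_{ij}\Phi(\psi_i-\psi_j).
\]
We call $w_{ij}\Phi(\psi_i-\psi_j)$ the \emph{current} from $i$ to $j$. For a mean-zero \emph{source} $r$, the equation $\Delta_p\psi=r$ has a solution that is unique up to a constant. It is obtained by minimizing $\frac1p\sum_{\{i,j\}\in E} w_{ij}|\psi_i-\psi_j|^p-r^T\psi$.

Given $m$ positive and $m$ negative examples with empirical measures $\mu,\nu$, put $r=m(\mu-\nu)$. Let $\psi^t$ be the mean-zero solution of
\begin{equation}\label{eq:potential}
\Delta_p\psi^t=e^{-tL}r.
\end{equation}
If $r\neq0$, the Lagrange condition shows that the mean-centered minimizer of \eqref{eq:cp} for the diffused measures is a positive multiple of $\psi^t$. The prediction at $v$ is therefore $\sgn(\psi^t_v)$.

\begin{definition}[Noisy error]\label{def:err}
An \emph{instance} consists of $G$, an integer $m\ge1$, and true labels $y\in\{\pm1\}^V$ with nonempty classes $V_+,V_-$. Draw $(x_i,x_i')$, $1\le i\le m$, independently and uniformly from $V_+\times V_-$. Exchange the labels of each pair independently with probability $\eta$, so that
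\[
r=\sum_{i=1}^m\xi_i(e_{x_i}-e_{x_i'}),\qquad \PP(\xi_i=-1)=\eta,\quad\PP(\xi_i=1)=1-\eta.
\]
For an independent uniform node $v$, set $\err_{p,t}(\eta)=\PP(y_v\psi^t_v\le0)$.
\end{definition}

Each label is wrong with probability $\eta$, and the observed classes remain equal in size. This is a random version of the corruption in \cite[Remark~2.8]{source}, with equally many labels corrupted in each class.

\subsection{Robustness of class predictions for $p=2$}\label{subsec:two}

For $p=2$, accuracy on clean labels is by itself a guarantee of robustness. No spectral gap, margin or minimum sample size is needed.

\begin{theorem}[Graph-independent robustness]\label{thm:upper}
For every instance, every $t\ge0$ and every $\eta\in(0,1/2)$,
\[
\err_{2,t}(\eta)\le68\,\eta+7\sqrt{\err_{2,t}(0)}.
\]
\end{theorem}

The potential at a node is a sum of independent contributions. If this sum were often small compared with its terms, then mixing two such samples would often produce an error with clean labels. The use of two samples accounts for the square root, which turns out to be necessary.

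\begin{theorem}[Sharpness]\label{thm:sharp}
For all $\epsilon,\eta\in(0,1/2)$ there is an instance with $|V_+|=|V_-|$ such that, for every $t\ge0$,
\[
\err_{2,t}(0)\le\epsilon\qquad\text{and}\qquad\err_{2,t}(\eta)\ge(\eta+\sqrt\epsilon)/18.
\]
\end{theorem}

\subsection{Failure of robustness for $p\neq2$}\label{subsec:other}

Divide the nodes into $k$ groups. We describe a training set by the multisets $A$ and $B$ of groups from which its positive and negative examples come.

\begin{definition}[Learning rule]
Let $k\ge2$ and $m\ge1$. A \emph{rule} assigns a nonconstant vector $F(A,B)\in\{\pm1\}^k$ to each pair $A\ne B$ of multisets of size $m$ in $\{1,\dots,k\}$, in such a way that $F(B,A)=-F(A,B)$.
\end{definition}

The last condition reflects the fact that \eqref{eq:potential} is odd in $r$. A rule need not be monotone, and it need not agree with its training data.

\begin{theorem}[Simulation of learning rules]\label{thm:simulation}
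Let $p\in(1,\infty)\setminus\{2\}$, let $F$ be a rule, and let $\delta\in(0,1)$. There is a connected weighted graph whose nodes are partitioned into groups $V_1,\dots,V_k$ of equal size, with the following property. Fix any $A\ne B$, and draw the positive and negative examples independently and uniformly from the groups listed in $A$ and $B$, respectively. Then, with probability at least $1-\delta$, all but $\delta n$ nodes $v$ satisfy
\[
\sgn(\psi_v^t)=F(A,B)_j\quad\text{for every }t\ge0,\qquad\text{where }v\in V_j.
\]
\end{theorem}

\begin{corollary}[Reversal of the predictions]\label{cor:failure}
Let $p\in(1,\infty)\setminus\{2\}$ and $\epsilon,\eta\in(0,1/2)$. For every sufficiently large odd $m$ there is an instance with $|V_+|=|V_-|$ such that, for every $t\ge0$,
\[
\err_{p,t}(0)\le\epsilon\qquad\text{and}\qquad\err_{p,t}(\eta)\ge1-\epsilon.
\]
The error is also at least $1-\epsilon$ conditionally on exactly $s$ exchanges, for each $0<s<m/2$.
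\end{corollary}

Since $\mathcal{E}_p$ is nondecreasing in $\epsilon$, letting $\epsilon\to0$ in the corollary completes \eqref{eq:main}. Without diffusion, the graph can be unweighted, and its classes can be easy to learn with $p=2$.

\begin{corollary}\label{cor:unweighted}
Let $p\in(1,\infty)\setminus\{2\}$ and $\epsilon,\eta\in(0,1/2)$. There is an instance on a simple unweighted graph with
\[
\err_{p,0}(0)\le\epsilon,\qquad\err_{p,0}(\eta)\ge1-\epsilon,\qquad\err_{2,0}(\eta)\le\epsilon.
\]
\end{corollary}

\begin{remark}
Knowing the class sizes does not remove the failure in Corollary~\ref{cor:failure}. For two equal classes, the cardinality-constrained assignment of \cite{source} gives the label $+1$ to the $n/2$ nodes of largest potential. If the signs agree with a balanced labeling outside $\delta n$ nodes, then this assignment agrees with it outside $2\delta n$ nodes.
\end{remark}

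\section{Constructions for general $p\in(1,\infty)\setminus\{2\}$}\label{sec:constructions}

In this section we fix $p\in(1,\infty)\setminus\{2\}$ and build the graph of Theorem~\ref{thm:simulation}. Each of the three steps uses $p\ne2$ in a different way. The proofs are in Appendix~\ref{app:constructions}.

\subsection{Computing with $p$-means}

The \emph{$p$-mean} of numbers $x_i$, with positive weights $\alpha_i$ that sum to one, is the unique $u$ with $\sum_i\alpha_i\Phi(u-x_i)=0$. It is nondecreasing in each $x_i$ and commutes with affine maps of $\R$. In particular it is odd, and $1$-Lipschitz for the maximum norm. For two numbers with weights $\theta,1-\theta$, it equals
\begin{equation}\label{eq:twopoint}
\theta'x_1+(1-\theta')x_2,\qquad\theta'=\frac{\theta^\kappa}{\theta^\kappa+(1-\theta)^\kappa}.
\end{equation}

A \emph{circuit} has $d$ inputs and a finite list of gates $g=1,2,\dots$. Gate $g$ takes a $p$-mean, with weights $\alpha_{gi}$, of some inputs and earlier gates $i$, which we call its predecessors. The last gate is the output.

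\begin{lemma}[Interpolation]\label{lem:interpolation}
Let $x^1,\dots,x^N\in\R^d$ be nonzero mean-zero vectors, no two of which are proportional. There is $\beta>0$ such that every point of $[-\beta,\beta]^N$ is a limit of vectors $(C(x^1),\dots,C(x^N))$, where $C$ is a circuit.
\end{lemma}

Iterated nonlinear means are known to behave very differently from linear ones. Kaufman, Llorente and Wu~\cite{klw} showed that, for the associated harmonic measures on directed trees, a union of null sets can have positive measure; see \cite{lmw} for the half-plane. Lemma~\ref{lem:interpolation} expresses a related flexibility, and we prove it directly by convex geometry.

To turn a circuit into an undirected graph $\Gamma_\tau$, join each gate $g$ to each predecessor $i$ by an edge of weight $\tau^g\alpha_{gi}$. Scellier and Mishra~\cite{scellier} use such geometrically decreasing conductances in their approximation theorem for networks with diodes and amplifiers. We need to follow currents as well as potentials.

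\begin{lemma}\label{lem:circuit}
As $\tau\to0$, the following hold on $\Gamma_\tau$.
\begin{enumerate}
\item[(a)] If $\Delta_pu=0$ at the gates and the values of $u$ at the inputs tend to $x$, then the value of $u$ at each gate tends to the value of that gate on input $x$.
\item[(b)] Suppose that $u=0$ at the inputs, $\Delta_pu=1$ at the output, and $\Delta_pu=0$ at the other gates. Consider the walk that starts at the output and moves from a gate $g$ to its predecessor $i$ with probability $\alpha_{gi}$. The current arriving at each input tends to the probability that this walk ends there.
\end{enumerate}
\end{lemma}

\subsection{Separating currents from potentials}

Labeled nodes are chosen at random, so a typical node has two tasks. If it is labeled, its current must reach an input of the circuit. If it is not, its potential must copy an output. For $p=2$, reciprocity forces a node to copy potentials in exactly the proportions in which it sends current. For $p\ne2$, the two can be almost completely separated.

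\begin{lemma}[One-way valve]\label{lem:valve}
For every $\gamma>0$ there is a connected graph with distinct nodes $a,b,z$ such that:
\begin{enumerate}
\item[(a)] if $\Delta_pu=0$ outside $\{a,b\}$, then $|u_z-u_b|\le\gamma|u_a-u_b|$;
\item[(b)] if $h_a=h_b=0$ and $\Delta_ph=e_z$ outside $\{a,b\}$, then the current arriving at $a$ lies in $[1-\gamma,1]$.
\end{enumerate}
\end{lemma}

The valve is a Galton board. At every gate the current splits with bias $\theta$, while potentials are averaged with the different bias $\theta'$ of \eqref{eq:twopoint}. After many rows the two binomial distributions barely overlap.

We call the nodes $z$ of the valves \emph{ports}. More generally, let $H$ be a connected graph with a designated set $\cZ$ of at least two ports, and let $\bar r$ be a mean-zero source supported on $\cZ$. Its \emph{port potential} is the solution of $\Delta_p\psi=\bar r$, restricted to $\cZ$ and shifted to have mean zero on $\cZ$.

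\begin{proposition}\label{prop:ports}
Let $F$ be a rule and let $q\ge2m$ be an integer. There is a connected graph $H_0$ whose ports are partitioned into cells $\cZ_{j,l}$ of equal size, for $1\le j\le k$ and $1\le l\le q$, with the following property. Suppose that $\bar r$ equals $+1$ at $m$ ports, $-1$ at $m$ ports, and zero elsewhere. Suppose also that these $2m$ ports lie in distinct cells, and that the multisets $A,B$ of indices $j$ of the positive and negative ports differ. Then the port potential has sign $F(A,B)_j$ at every $z\in\cZ_{j,l}$ with $\bar r_z=0$.
\end{proposition}

\subsection{Neutralizing the heat kernel}

Diffusion is governed by the linear Laplacian, while predictions are governed by $\Delta_p$. A path of $\ell$ edges of weight $w$ acts as a single edge of weight $w/\ell$ for the first and of weight $w/\ell^{p-1}$ for the second. This lets us prescribe the two separately. Write $\Sigma_H$ for the Schur complement of the Laplacian of $H$ onto its ports.

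\begin{lemma}[Decoupling]\label{lem:decouple}
Let $H_0$ be a connected graph with ports $\cZ$, and let $\Lambda$ be the Laplacian of a complete graph on $\cZ$ with positive weights. Fix $\delta>0$ and finitely many mean-zero sources on $\cZ$. There is a connected graph $H$ with the same ports, in which the ports are pairwise adjacent, such that $\Sigma_H$ is a positive multiple of $\Lambda$ and the port potentials of the given sources differ from those in $H_0$ by at most $\delta$ in each entry.
\end{lemma}

On a complete graph with equal weights, diffusion only rescales a mean-zero source. To reproduce this for arbitrarily large $t$, we make the first positive eigenvalue exactly degenerate. The idea of creating such multiplicity from a complete graph goes back to Colin de Verdi\`ere~\cite{cdv}.

\begin{proposition}\label{prop:heat}
Let $H_0$ be a connected graph with a set $\cZ$ of $P$ ports, and fix $m,k\ge1$ and $\delta>0$. There is a connected graph $G$, with $n$ divisible by $k$, that contains disjoint node sets $Q_z$, $z\in\cZ$, with $\big||Q_z|/n-1/P\big|\le\delta$ and the following property. Take any $m$ positive and $m$ negative examples in $\bigcup_zQ_z$, and let $\bar\psi$ be the port potential in $H_0$ of the source $\bar r_z=\sum_{v\in Q_z}r_v$. Then
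\[
\big|e^{\kappa\lambda t}\psi_v^t-\bar\psi_z\big|\le\delta\qquad\text{for all }t\ge0,\ z\in\cZ\text{ and unlabeled }v\in Q_z,
\]
where $\lambda$ is the smallest positive Laplacian eigenvalue of $G$.
\end{proposition}

\section{Conclusion}

Among the exponents $1<p<\infty$, only $p=2$ turns high accuracy with clean labels into high accuracy under rare label exchanges on every graph. The optimal guarantee there has order $\eta+\sqrt\epsilon$, and heat diffusion changes neither conclusion. Our examples do not describe typical data. They show that a comparable guarantee for $p\ne2$ needs assumptions on the instance. The following questions remain open:
\begin{itemize}
\item How large must the graph in Corollary~\ref{cor:failure} be? Our proof gives no bound on its size or on the range of its weights.
\item Does an analogue of Theorem~\ref{thm:upper} hold for $p\ne2$ on geometric graphs of fixed dimension?
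\item What happens for $p\in\{1,\infty\}$, where minimizers need not be unique, or for noise that unbalances the observed classes?
\end{itemize}

\appendix

\section{Proofs from Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proofs of the bounds for $p=2$}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a fixed node $v$ we have
\[
y_v\psi_v^t=\sum_i\xi_iX_i,\qquad X_i=y_v\,e_v^TL^+e^{-tL}(e_{x_i}-e_{x_i'}).
\]
The $X_i$ are independent and identically distributed, and independent of the $\xi_i$. Apply Lemma~\ref{lem:sums}, average over $v$, and use the concavity of the square root.
\end{proof}

The next proof combines symmetrization with the Paley--Zygmund inequality, as is common in the study of self-normalized sums (see, e.g., \cite{gine}).

\begin{lemma}\label{lem:sums}
Let $X_1,\dots,X_m$ be independent and identically distributed real random variables with sum $S$, and let $\epsilon=\PP(S\le0)$. Let $\xi_i$ be independent signs, independent of the $X_i$, with $\PP(\xi_i=-1)=\eta<1/2$. Then $\PP(\sum_i\xi_iX_i\le0)\le68\eta+7\sqrt\epsilon$.
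\end{lemma}

\begin{proof}
Put $a_i=X_i-S/m$, $D=\sum_ia_i^2$, and $\Omega=\{S>0,\ D\ge16S^2\}$. We first show that
\begin{equation}\label{eq:bad}
\PP(\Omega)^2\le32\epsilon.
\end{equation}
Let primes denote an independent copy. Independently, take a uniform permutation $\pi$ and uniform signs $\sigma_i$, and set $Y=\sum_i\sigma_i(X_i-X'_{\pi(i)})$. The sum $S''=(S+S'+Y)/2$ selects one variable from each pair $(X_i,X'_{\pi(i)})$. It therefore has the same law as $S$.

Condition on $X,X'$, and suppose that $\Omega$ and $\Omega'$ both occur. The variable $W=\sum_i(a_i-a'_{\pi(i)})^2$ has mean $D+D'$ and is at most $2(D+D')$. Hence $W\ge(D+D')/2$ with probability at least $1/3$. For such a permutation,
\[
\omega^2:=\sum_i(X_i-X'_{\pi(i)})^2=W+\frac{(S-S')^2}{m}\ge8(S^2+S'^2)\ge4(S+S')^2.
\]
Over the signs, $\EE Y^2=\omega^2$ and $\EE Y^4\le3\omega^4$. The Paley--Zygmund inequality gives $|Y|\ge\omega/2$ with probability at least $(3/4)^2/3=3/16$. By symmetry, $Y\le-\omega/2$ with probability at least $3/32$, and then $S''\le0$. Thus $\epsilon\ge\PP(\Omega)^2\cdot\frac13\cdot\frac3{32}$, which is \eqref{eq:bad}.

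Now condition on $X$, and suppose that $S>0$ and $\Omega$ fails. Then $\sum_iX_i^2=D+S^2/m\le17S^2$. With $\theta=4\eta(1-\eta)$, the sum $\sum_i\xi_iX_i$ has mean $\sqrt{1-\theta}\,S>0$ and variance at most $17\theta S^2$. By Cantelli's inequality, it is nonpositive with probability at most $17\theta/(17\theta+1-\theta)\le68\eta$. The total probability is at most $\epsilon+\sqrt{32\epsilon}+68\eta\le7\sqrt\epsilon+68\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We first realize a given sum of independent variables on a graph, and then choose the variables.

\textbf{(1)} Fix $m$ and a finitely supported distribution on $\R$ with rational probabilities. For arbitrarily large $q$, it is the law of a function $g:\mathbb{Z}_q\to\R$ at a uniform point. Call the elements of $\{\pm1\}\times\mathbb{Z}_q$ \emph{types}, and define matrices indexed by types by
\[
M_{(s,a),(s',a')}=ss'g(a+a'),\qquad\Pi=I-\frac{J}{2q},\qquad C=\tfrac12\Pi+cM.
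\]
The matrix $M$ is symmetric with zero row sums, so $0\preceq C\preceq\Pi$ for small $c>0$.

Give each type $(s,a)$ a set of $N$ ordinary nodes and one auxiliary node, all of class $s$. Let $U$ be the $n\times2q$ matrix whose row at an ordinary node is the row of $N^{-1/2}C^{1/2}$ for its type, and whose row at an auxiliary node is the row of $(\Pi-C)^{1/2}$ for its type. Then $U^TU=\Pi$ and $U^T\mathbf1=0$. Hence $R=UU^T$ is an orthogonal projection with $R\mathbf1=0$. Since $\|R-I/2\|=1/2$, the weights $w_{uv}=1+R_{uv}$, $u\ne v$, are positive. Their Laplacian is $L=nI-J-R$. With $f(x)=e^{-tx}/x$, it follows that
\[
L^+e^{-tL}=f(n)(I-J/n)+\big(f(n-1)-f(n)\big)R,
\]
and the coefficient of $R$ is positive for every $t\ge0$.

Between ordinary nodes of different types, the entry of $R$ is $N^{-1}$ times the corresponding entry of $cM-J/(4q)$. Constant terms cancel against $r$. Suppose that $v$ and all examples are ordinary, and that no example has the type of $v$. Then $y_v\psi_v^t$ is a positive multiple of
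\begin{equation}\label{eq:model}
\sum_{i=1}^m\xi_i(g_i+g_i'),\qquad g_i=g(a+a_i),\quad g_i'=g(a+a_i'),
\end{equation}
where $a,a_i,a_i'$ are the second coordinates of the types of $v,x_i,x_i'$. Unconditionally, the $2m$ variables $g_i,g_i'$ are independent with the chosen distribution. The excluded event has probability at most $(2m+1)/N+2m/q$, which we can make arbitrarily small.

\textbf{(2)} For $m=1$ and $g\equiv1$, the sum \eqref{eq:model} has clean error $0$ and noisy error $\eta$. This gives an instance with clean error at most $\epsilon$ and noisy error at least $\eta/2$.

Next, take a rational $\alpha\in(\sqrt\epsilon/2,\sqrt{\epsilon/2})$, so that $\alpha<1/2$, and take $m$ with $(1-\eta)^{m-1}\le1/2$. Let $g$ equal $-(2m-2)$ with probability $\alpha/(2m)$, and $1$ otherwise. Call the first value an outlier. The clean sum equals $2m$ with no outlier and $1$ with one outlier. Its error is therefore at most $\binom{2m}2(\alpha/2m)^2\le\epsilon/4$.

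Exactly one outlier occurs with probability at least $\alpha(1-\alpha)$. Given this, with probability at least $1/4$ its pair is not exchanged and some other pair is. The sum is then at most $-3$. The noisy error is thus at least $\alpha(1-\alpha)/4>\sqrt\epsilon/16$. One of the two instances proves the theorem, since $\max\{\eta/2,\sqrt\epsilon/16\}\ge(\eta+\sqrt\epsilon)/18$.
\end{proof}

\subsection{Proofs of the simulation theorem and its corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Apply Proposition~\ref{prop:ports} with $q\ge4m^2/\delta$. Apply Proposition~\ref{prop:heat} to the resulting graph $H_0$, with an accuracy $\delta'$ that tends to zero. For each $j$, the union of the sets $Q_z$ with $z\in\bigcup_l\cZ_{j,l}$ has $(1/k+o(1))n$ nodes. By assigning or moving $o(n)$ nodes, we turn these unions into a partition $V_1,\dots,V_k$ with parts of size $n/k$.

Up to $o(1)$ in total variation, a uniform node of $V_j$ is obtained by choosing a uniform $l$, a uniform port $z\in\cZ_{j,l}$, and a uniform node of $Q_z$. The $2m$ examples therefore belong to ports in distinct cells with probability at least $1-\binom{2m}2/q-o(1)\ge1-\delta$. On this event Proposition~\ref{prop:ports} applies to $\bar r$.

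That proposition asserts finitely many strict inequalities. For small $\delta'$, Proposition~\ref{prop:heat} transfers them, for all $t$, to every set $Q_z$ that contains no example. The remaining nodes and the moved nodes number at most $(2m/(kq)+o(1))n\le\delta n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:failure}]
Take $k=2$, with $V_+=V_1$ and $V_-=V_2$. Let $A_s$ consist of $m-s$ ones and $s$ twos. Given $s$ exchanges, the examples are distributed as in Theorem~\ref{thm:simulation} with $(A,B)=(A_s,A_{m-s})$. These multisets differ because $m$ is odd. Set
\[
F(A_0,A_m)=(1,-1),\qquad F(A_s,A_{m-s})=(-1,1)\quad\text{for }0<s<m/2.
\]
No two of these arguments are reverses of each other, so $F$ extends to a rule. Apply the theorem with $\delta=\epsilon/4$. The error is at most $\epsilon/2$ when $s=0$, and at least $1-\epsilon/2$ when $0<s<m/2$. Under noise $s\sim\mathrm{Bin}(m,\eta)$, so the latter case has probability at least $1-\epsilon/2$ for large $m$.
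\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unweighted}]
Take the rule just defined, with $m$ large, and take $H_0$ from Proposition~\ref{prop:ports}, with $q$ large compared with $m^2$. Let $P$ be the number of ports, and let $\bar y\in\{\pm1\}^{\cZ}$ record their classes. Apply Lemma~\ref{lem:decouple} with $\Lambda=\frac32(PI-J)-\frac12\bar y\bar y^T$, which has weights $2$ within classes and $1$ between them. With sufficient accuracy, the signs in Proposition~\ref{prop:ports} persist. For the exponent $2$, the port potential is a positive multiple of
\[
\Lambda^+\bar r=\frac{2}{3P}\,\bar r+\frac{\bar y^T\bar r}{3P^2}\,\bar y.
\]
After $s$ exchanges $\bar y^T\bar r=2(m-2s)$. So for $s<m/2$, this potential has the correct sign wherever $\bar r$ vanishes.

By the continuity in Lemma~\ref{lem:basic}, these finitely many strict inequalities survive rounding the weights to nearby rationals. Clear denominators, and replace each edge of integer weight $w$ by $w$ paths with two unit edges. For each exponent, this multiplies all port potentials by one positive constant.

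Finally, attach $N$ leaves to every port by unit edges. Give them the class of their port, and assign classes to the other nodes arbitrarily. A labeled leaf sends its whole source to its port, and an unlabeled leaf has the potential of its port. Potential differences are bounded independently of $N$, so the mean over all nodes approaches the mean over the ports as $N\to\infty$. The probability estimates in the preceding two proofs now give all three bounds.
\end{proof}

\section{Proofs from Section~\ref{sec:constructions}}\label{app:constructions}

\subsection{Background on the graph $p$-Laplacian}

We use three standard facts.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\Delta_p\psi=r$, then every current has absolute value at most $\|r\|_1$.
\item[(b)] On a fixed node set, the mean-zero solution depends continuously on the source and the nonnegative weights, as long as the graph is connected.
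\item[(c)] Suppose that every node is joined by a path to a set $B$, and that $\Delta_pu\le\Delta_pv$ outside $B$. Then $\max(u-v)=\max_B(u-v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), suppose that $\psi_i>\psi_j$ and sum the equation over $\{\psi\ge\psi_i\}$. All currents leaving this set are positive, and their total is at most $\|r\|_1$. For (b), part (a) bounds the solutions along any convergent sequence of data with a connected limit. Every limit point solves the limiting equation, whose mean-zero solution is unique. For (c), suppose that the set where $u-v>\max_B(u-v)$ is nonempty, and sum $\Delta_pu-\Delta_pv$ over it. Every edge leaving it contributes a positive amount, and there is such an edge. This is a contradiction.
\end{proof}

\subsection{Proofs for circuits and valves}

\begin{proof}[Proof of Lemma~\ref{lem:interpolation}]
If $\ell\in\R^N$ has one or two nonzero entries, then $\sum_a\ell_ax^a$ is nonzero and has mean zero. By compactness there is $\beta>0$ such that all these $\ell$ satisfy
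\begin{equation}\label{eq:beta}
\max_i\sum_a\ell_ax_i^a\ge\beta\|\ell\|_1.
\end{equation}

Call a subset of $\R^N$ \emph{stable} if it contains every coordinatewise $p$-mean of finitely many of its points, with the same weights in all coordinates. Let $\cK$ be the closure of the set of vectors $(C(x^a))_a$. It is compact and stable, and it contains $(x_i^a)_a$ for each $i$. By \eqref{eq:twopoint} it is convex.

Suppose that some $z\in[-\beta,\beta]^N$ lies outside $\cK$. For small $\varepsilon>0$ it also lies outside the convex body $\cK'=\cK+[-\varepsilon,\varepsilon]^N$. This body is stable, because $p$-means are $1$-Lipschitz. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at those boundary points where the supporting hyperplane is unique \cite[Theorem~18.8]{rockafellar}. Hence there is such a point $u_0$ of $\cK'$, with outer normal $\ell$, for which
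\begin{equation}\label{eq:separate}
\ell^Tz>\ell^Tu_0=\max_{u\in\cK'}\ell^Tu.
\end{equation}

The sets $s(\cK'-u_0)$, $s\ge1$, are stable and increase with $s$. The closure of their union is therefore stable. It is the tangent cone at $u_0$, which equals $\{\ell^Tu\le0\}$ because the supporting hyperplane is unique. Since $p$-means are odd, the opposite half-space is stable too. So is their intersection $\{\ell^Tu=0\}$.

Suppose that $\ell$ has three nonzero entries, say $\ell_1,\ell_2,\ell_3$. Consider the three points of this hyperplane that are supported on these coordinates and for which $(\ell_1u_1,\ell_2u_2,\ell_3u_3)$ is a permutation of $(2,-1,-1)$. Their $p$-mean $u$ with equal weights has $\ell^Tu=3s_0$, where $s_0$ is the $p$-mean of $2,-1,-1$. Stability forces $s_0=0$. This means $2^{p-1}=2$, which is false. Thus $\ell$ has at most two nonzero entries, and \eqref{eq:beta} gives $\ell^Tz\le\beta\|\ell\|_1\le\max_{u\in\cK}\ell^Tu$. This contradicts \eqref{eq:separate}.
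\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circuit}]
In (a), the potentials are bounded by Lemma~\ref{lem:basic}(c). Dividing the equation at gate $g$ by $\tau^g$ gives $\sum_i\alpha_{gi}\Phi(u_g-u_i)=O(\tau)$. Every limit point therefore satisfies the recursion that defines the circuit.

In (b), Lemma~\ref{lem:basic}(c) gives $u\ge0$. The currents arriving at the inputs are thus nonnegative with sum one, and all currents are bounded by Lemma~\ref{lem:basic}(a). Following predecessors from $g$ to an input gives $u_g=O(\tau^{-g\kappa})$. Hence $\tau^{g\kappa}u_g$ is bounded, while $\tau^{g\kappa}u_i\to0$ for every predecessor $i$. With $I_g=\Phi(\tau^{g\kappa}u_g)$, the current from $g$ to $i$ is
\[
\alpha_{gi}\Phi(\tau^{g\kappa}u_g-\tau^{g\kappa}u_i)=\alpha_{gi}I_g+o(1).
\]
Put $\alpha_{g'g}=0$ when $g$ is not a predecessor of $g'$. The equation at $g$ becomes
\[
I_g=\mathbf1_{\{g\text{ is the output}\}}+\sum_{g'>g}\alpha_{g'g}I_{g'}+o(1).
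\]
By downward induction, $I_g$ tends to the probability that the walk visits $g$. The claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:valve}]
Take $\theta=1/3$ in \eqref{eq:twopoint}, so that $\theta'=1/(1+2^\kappa)\ne\theta$. Consider a circuit with inputs $a,b$ and gates $(i,j)$, $0\le j\le i\le D$, listed in order of decreasing $i$. For $i<D$, gate $(i,j)$ has predecessors $(i+1,j+1)$ and $(i+1,j)$, with weights $\theta$ and $1-\theta$. Gate $(D,j)$ has a single predecessor, which is $a$ if $j/D$ is closer to $\theta$ than to $\theta'$, and $b$ otherwise. The output is $z=(0,0)$.

The walk of Lemma~\ref{lem:circuit}(b) reaches row $D$ at a position with law $\mathrm{Bin}(D,\theta)$. So it ends at $a$ with probability tending to one as $D\to\infty$. By \eqref{eq:twopoint}, the output is the average of row $D$ under $\mathrm{Bin}(D,\theta')$. For the input values $1$ at $a$ and $0$ at $b$, the output therefore tends to zero.

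Choose $D$ large and then $\tau$ small. Lemma~\ref{lem:circuit} gives (b) for $\Gamma_\tau$, and it gives (a) when $(u_a,u_b)=(1,0)$. By uniqueness, the solution for any other pair of boundary values is an affine image of this one, so (a) holds in general.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ports}]
Put $\delta=1/(4k)$. We build a core that evaluates $F$, attach valves to it, and compute the port potential.

\textbf{(1)} Take $kq$ input nodes $(j,l)$, and join every two of them by a unit edge. Let $\mathcal R$ be the set of sources $\rho$ on the inputs that have $m$ entries $+1$, $m$ entries $-1$ and all other entries zero, and whose multisets $A,B$ of indices $j$ differ. Write $f(\rho)=F(A,B)$. Throughout steps (1) and (2), we normalize potentials to have mean zero on the inputs.

Let $x(\rho)$ be the solution on this complete graph. Then $x(-\rho)=-x(\rho)$. If $x(\rho')=cx(\rho)$, then $\rho'=\Phi(c)\rho$, and so $\rho'=\pm\rho$. Apply Lemma~\ref{lem:interpolation} to one vector $x(\rho)$ from each pair $\pm\rho$. Since circuits and $f$ are odd, we obtain $\beta>0$ and circuits $C_1,\dots,C_k$ with
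\[
|C_j(x(\rho))-\beta f_j(\rho)|<\beta\delta\qquad\text{for all }\rho\in\mathcal R.
\]

List the gates of these circuits consecutively, and attach the resulting graph $\Gamma_\tau$ to the inputs. Let $o_j$ be the output of $C_j$. For the source $\rho$, the potentials remain bounded as $\tau\to0$, by Lemma~\ref{lem:basic}(a) on the unit edges and Lemma~\ref{lem:basic}(c) at the gates. The gates thus draw a current $O(\tau)$ from the inputs, and the input potentials tend to $x(\rho)$. Using Lemma~\ref{lem:circuit}(a), fix a small $\tau$, and then multiply all weights by $\beta^{p-1}$. The resulting \emph{core} satisfies
\begin{equation}\label{eq:core}
|\psi_{o_j}-f_j(\rho)|<\delta\qquad\text{for all }j\text{ and all sources }\rho\in\mathcal R.
\end{equation}

\textbf{(2)} For each input $(j,l)$, attach $N$ copies of the valve of Lemma~\ref{lem:valve}, with $a=(j,l)$ and $b=o_j$. Multiply their weights by $\zeta>0$. Their nodes $z$ form the cell $\cZ_{j,l}$, and the whole graph is $H_0$. We will choose $\gamma$, then $N$, and then $\zeta$.

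Let $\bar r$ be as in the statement, let $\rho\in\mathcal R$ be its vector of cell totals, and let $\Delta_p\psi=\bar r$. By Lemma~\ref{lem:basic}(a), $|\psi|\le M$ on the core, where $M$ depends only on the core and on $m$. Consider a valve whose port carries the source $s\in\{0,\pm1\}$. With $h$ as in Lemma~\ref{lem:valve}(b), the function $s\zeta^{-\kappa}h$ solves the same equation as $\psi$ inside this valve, and it vanishes at $a$ and $b$. Lemma~\ref{lem:basic}(c) gives
\begin{equation}\label{eq:spike}
|\psi-s\zeta^{-\kappa}h|\le M\qquad\text{on the valve.}
\end{equation}
Thus $\zeta^\kappa\psi\to sh$ there as $\zeta\to0$. The currents in the valve converge to $s$ times the currents of $h$ in the unscaled valve.

For fixed $N$, the source delivered to the core therefore converges to a vector within $\ell_1$ distance $4m\gamma$ of $\rho$. Choose $\gamma$ so small that $2M\gamma\le\delta$ and that, by continuity, \eqref{eq:core} survives mean-zero changes of the source of size at most $5m\gamma$. For every $N$ and all sufficiently small $\zeta$, Lemma~\ref{lem:valve}(a) then gives
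\begin{equation}\label{eq:read}
|\psi_z-f_j(\rho)|\le2\delta\qquad\text{for }z\in\cZ_{j,l}\text{ with }\bar r_z=0.
\end{equation}

\textbf{(3)} When \eqref{eq:spike} is summed over the other $2m$ ports, the terms $\pm\zeta^{-\kappa}h_z$ cancel. The potentials of these ports thus have a sum of absolute value at most $2mM$. Let $\bar f$ be the mean of the entries of $f(\rho)$. The mean of $\psi$ over all ports differs from $\bar f$ by at most
\[
2\delta+\frac{2m(M+1)}{kqN},
\]
which is at most $3\delta$ for large $N$. By \eqref{eq:read}, the port potential at a port of $\cZ_{j,l}$ without a source is within $5\delta<2/k$ of $f_j(\rho)-\bar f$. Since $f(\rho)$ is nonconstant, this number has sign $f_j(\rho)$ and absolute value at least $2/k$. There are only finitely many sources $\bar r$, so one choice of $\zeta$ serves for all of them.
\end{proof}

\subsection{Proofs of the diffusion results}

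\begin{proof}[Proof of Lemma~\ref{lem:decouple}]
By continuity, we may add edges of tiny weight and assume that the ports of $H_0$ are pairwise adjacent. The matrix $\Sigma_{H_0}$ is symmetric with zero row sums. For large $c_0$, the matrix $c_0\Lambda-\Sigma_{H_0}$ is therefore the Laplacian of a complete graph $K$ on $\cZ$ with positive weights.

For a graph $X$ and an integer $\ell\ge2$, form $X^{(\ell)}$ by replacing each edge of weight $w$ with a path of $\ell$ edges of weight $w\ell^{p-1}$. If there is no source inside such a path, the potential is linear along it. The path then acts as an edge of weight $w$ for $\Delta_p$, and as an edge of weight $w\ell^{p-2}$ for the linear Laplacian. Let
\[
H=\begin{cases}H_0^{(\ell)}\cup\ell^{p-2}K&\text{if }p<2,\\[2pt] H_0\cup\ell^{2-p}K^{(\ell)}&\text{if }p>2,\end{cases}
\]
where the union identifies the ports and the scalar multiplies the weights. In both cases the ports are pairwise adjacent. We have $\Sigma_H=\ell^{p-2}c_0\Lambda$ in the first case and $\Sigma_H=c_0\Lambda$ in the second. The port potentials of $H$ equal those of $H_0\cup\ell^{-|p-2|}K$, and these tend to the port potentials of $H_0$ as $\ell\to\infty$.
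\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heat}]
Only finitely many vectors $\bar r$ can occur. By Lemma~\ref{lem:decouple}, it suffices to prove the statement with accuracy $\delta/2$ for a graph $H$ whose ports are pairwise adjacent and for which $\Sigma_H=c(PI-J)$ with $c>0$. We construct $G$ from a parameter $\lambda\to0$, which will be its smallest positive eigenvalue. All estimates below are uniform in $t$ and in the examples.

\textbf{(1)} \emph{The spectrum.} Let $L_\circ$ be the principal submatrix of $L_H$ on the nodes that are not ports. It is positive definite, so the Schur complement of $L_H-\lambda I$ onto $\cZ$ is $\Sigma_H+O(\lambda)$. Changing the weights between ports adds the corresponding Laplacian directly to this Schur complement. Changes of size $O(\lambda)$ therefore produce a graph $H_\lambda$, still with positive weights, for which it is exactly
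\[
\operatorname{diag}(s_z)-cJ,\qquad s_z=cP+O(\lambda).
\]

Choose integers $n_z$ with $1\le s_z/\lambda-n_z\le k+1$ such that $n=|V(H)|+\sum_zn_z$ is divisible by $k$. Form $G$ from $H_\lambda$ by attaching to each port $z$ a set $Q_z$ of $n_z$ leaves, with edge weight
\[
\omega_z=\frac{s_z}{s_z/\lambda-n_z}\in\Big[\frac{s_z}{k+1},\,s_z\Big].
\]
Then $n=O(1/\lambda)$ and $n_z/n\to1/P$. Eliminating these leaves from $L-\lambda I$ adds
\[
n_z\Big(\omega_z-\frac{\omega_z^2}{\omega_z-\lambda}\Big)=-\frac{n_z\lambda}{1-\lambda/\omega_z}=-s_z
\]
to the diagonal entry at $z$. The Schur complement of $L-\lambda I$ onto $\cZ$ is thus $-cJ$. It follows that $\lambda$ is an eigenvalue of $L$ with multiplicity $P-1$.

Deleting the rows and columns of the ports from $L$ leaves the direct sum of $L_\circ$ and a diagonal matrix with entries $\omega_z$. Its eigenvalues are at least some $\lambda_*>0$ that does not depend on $\lambda$. By Cauchy interlacing, $L$ has at most $P$ eigenvalues below $\lambda_*$. For $\lambda<\lambda_*/2$, these are exactly $0$ and the $P-1$ copies of $\lambda$.

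\textbf{(2)} \emph{The diffused source.} Put $r^t=e^{\lambda t}e^{-tL}r$ and $T=\lambda^{-1/2}$. The component of $r^t$ in the $\lambda$-eigenspace does not depend on $t$, and $r$ has mean zero. Hence, for $t\ge T$,
\begin{equation}\label{eq:late}
\|r^t-r^T\|_1\le2\sqrt n\,e^{-\lambda_*T/2}\|r\|_2=o(1).
\end{equation}

For $t\le T$, we use the continuous-time random walk with jump rates $w_{ij}$. Started at $x$, its law at time $t$ is $e^{-tL}e_x$. Let $x\in Q_z$. The expected number of jumps from $Q_z$ to $z$ by time $T$ is at most $\omega_zT$. After each of them, the next jump fails to return to $Q_z$ with probability at most $\deg_{H_\lambda}(z)/(n_z\omega_z)=O(\lambda)$. The walk therefore leaves $Q_z\cup\{z\}$ by time $T$ with probability $O(\lambda T)=o(1)$. Also $e^{\lambda T}\to1$.

Let $\bar r^t$ be the vector on $V(H)$ obtained from $r^t$ by adding the entry of each leaf to that of its port. The last paragraph and \eqref{eq:late} give
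\begin{equation}\label{eq:mass}
\sup_{t\ge0}\|r^t\|_1\le2m+o(1),\qquad\sup_{t\ge0}\|\bar r^t-\bar r\|_1=o(1).
\end{equation}

\textbf{(3)} \emph{The potential.} By homogeneity, $u=e^{\kappa\lambda t}\psi^t$ solves $\Delta_pu=r^t$. At a leaf $v\in Q_z$ this reads
\[
u_v-u_z=\Phi^{-1}(r_v^t/\omega_z).
\]
The restriction of $u$ to $V(H)$ therefore solves the equation on $H_\lambda$ with source $\bar r^t$. Let $c_t$ be the mean of $u$ over the ports, and let $\bar\psi$ be the port potential of $\bar r$ in $H$. By \eqref{eq:mass} and Lemma~\ref{lem:basic}(b), we have $u_z-c_t=\bar\psi_z+o(1)$ at the ports and $u-c_t=O(1)$ on $V(H)$.

By symmetry, $r^t$ is constant on the unlabeled leaves of a port. There are at least $n_z-2m$ of them, so this constant is $O(\lambda)$. Hence $u_v-c_t=\bar\psi_z+o(1)$ for every unlabeled $v\in Q_z$. Only $O(1)$ other nodes remain, and $u-c_t=O(1)$ on them. Finally, $u$ has mean zero, $\sum_z\bar\psi_z=0$, and $n_z/n\to1/P$. This forces $c_t=o(1)$, and the claim follows for small $\lambda$.
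\end{proof}

\begin{thebibliography}{99}

\bibitem{bungert} L.~Bungert, J.~Calder, M.~Mihailescu, K.~Houssou and A.~Yuan. Convergence rates for Poisson learning to a Poisson equation with measure data. arXiv:2407.06783, 2024.

\bibitem{poisson} J.~Calder, B.~Cook, M.~Thorpe and D.~Slep\v{c}ev. Poisson learning: graph based semi-supervised learning at very low label rates. In \emph{ICML}, 2020.

\bibitem{cdv} Y.~Colin de Verdi\`ere. Sur la multiplicit\'e de la premi\`ere valeur propre non nulle du laplacien. \emph{Comment. Math. Helv.} 61:254--270, 1986.

\bibitem{gine} E.~Gin\'e, F.~G\"otze and D.~M.~Mason. When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} 25:1514--1531, 1997.

\bibitem{klw} R.~Kaufman, J.~G.~Llorente and J.-M.~Wu. Nonlinear harmonic measures on trees. \emph{Ann. Acad. Sci. Fenn. Math.} 28:279--302, 2003.

\bibitem{lmw} J.~G.~Llorente, J.~J.~Manfredi and J.-M.~Wu. $p$-Harmonic measure is not additive on null sets. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)} 4:357--373, 2005.

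\bibitem{long} P.~M.~Long and R.~A.~Servedio. Random classification noise defeats all convex potential boosters. \emph{Mach. Learn.} 78:287--304, 2010.

\bibitem{peres} Y.~Peres. Noise stability of weighted majority. arXiv:math/0412377, 2004.

\bibitem{source} S.~J.~Robertson, C.~Holtz, Z.~Wan, G.~Mishne and A.~Cloninger. Robust graph-based semi-supervised learning via $p$-conductances. arXiv:2502.08873, 2025.

\bibitem{rockafellar} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{unhinged} B.~van Rooyen, A.~K.~Menon and R.~C.~Williamson. Learning with symmetric label noise: the importance of being unhinged. In \emph{NIPS}, 2015.

\bibitem{scellier} B.~Scellier and S.~Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063, 2023.

\bibitem{zhu} X.~Zhu, Z.~Ghahramani and J.~Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In \emph{ICML}, 2003.

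\end{thebibliography}

\end{document}
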